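# A Short Proof of the Approximation Guarantee for γ-Weakly DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jadav, Singh and Aggarwal showed that a nonnegative, smooth, γ-weakly DR-submodular function can be maximized over a down-closed convex body to within an explicit factor $\Phi_\gamma$, where $\Phi_1\approx0.401$. We give a short, self-contained proof of their theorem for every $\gamma\in(0,1]$. For $\gamma<1$ the hypothesis forces monotonicity, so plain continuous greedy attains $1-e^{-\gamma}\ge\Phi_\gamma$. For $\gamma=1$ we reprove an affine upper bound of Aggarwal and Lu and turn it into an algorithm by a deterministic iteration whose analysis rests on one identity. This gives $0.44\ge\Phi_1$ without recursion, guessing, regret bounds, projections or gradient estimates.

## 1 Introduction

Many problems in combinatorial optimization and machine learning ask for the maximum of a function with diminishing returns under packing constraints. The continuous model is a DR-submodular function on $[0,1]^n$, maximized over a down-closed convex body. Informally, the gradient of such a function can only fall as its argument rises. The γ-weak version asks only that the gradient at a lower point be at least $\gamma$ times the gradient at a higher one. Section 2 gives the definitions.

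Jadav, Singh and Aggarwal [12] proved an approximation factor $\Phi_\gamma$ for this problem by extending the $0.401$-approximation of Buchbinder and Feldman [4]. Their algorithm runs local search, an unbalanced double greedy, and a guided measured continuous greedy with three guessed values, all inside a recursion tree. The factor $\Phi_\gamma$ comes from optimizing a mixture of the resulting bounds.

Our proof treats $\gamma<1$ and $\gamma=1$ separately, with one loop for each. It has three ingredients.

- **For $\gamma<1$, the objective is monotone.** Comparing a point with itself in the definition gives $(1-\gamma)\nabla F\ge\mathbf 0$. No tool for non-monotone objectives is needed in this range.
- **For $\gamma=1$, every failure points toward the optimum.** If the current candidate is poor, an affine upper bound on $F$ separates the current point from a fixed ball near the optimum. A sum of two squared distances then drops by a fixed amount, which cannot happen often.
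- **The factor $\Phi_\gamma$ need not be computed.** One of its two defining constraints already gives the upper bounds that we need.

### 1.1 Our Contribution

Theorem 4.3 is the main theorem of [12], with the same factor, additive error of the same order, and running time $\mathrm{Poly}(n,\delta^{-1})$. It needs only linear optimization over the feasible body, which is weaker than the meta-solvability assumed in [12]. The proof uses no cited result. Table 1 lists the factors that it delivers.

| $\gamma$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| $\Phi_\gamma$, as reported in [12] | 0.095 | 0.247 | 0.345 | 0.387 | 0.396 | 0.401 |
| Factor proved here | 0.095 | 0.259 | 0.393 | 0.503 | 0.593 | 0.440 |

*Table 1: Approximation factors, rounded to three decimals.*

The two supporting results in Section 3 are known, and so are the constants $1-e^{-\gamma}$ and $4/9$. We contribute the following.

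- We reduce the range $\gamma<1$ to monotone maximization (Lemmas 2.1 and 4.2). We have not seen this reduction recorded.
- For $\gamma=1$, we pass directly from affine upper bounds to an algorithm (Theorem 4.1). The shortest earlier route that we know [1, 2] makes this passage by estimating and bounding a vector field, conditioning the objective, invoking a regret theorem for online Frank–Wolfe, and converting from online to offline. We replace these steps by a rescaling of the coordinates and one potential computation. Only the direction of each slope is used, so its size never has to be controlled.

### 1.2 Related Work

Hassani, Soltanolkotabi and Karbasi [10] studied the weak DR condition for monotone functions. For that class the factor $1-e^{-\gamma}$ is known [15, 17]. Our proof of it is the usual analysis of continuous greedy [6].

For non-monotone functions with $\gamma=1$, the factor $1/e$ of measured continuous greedy [8] was raised in several steps to $0.401$ [4]. The work closest to ours is that of Aggarwal and Lu [2], who obtained $4/9$. Theorem 3.2 is their comparison lemma, whose two chains go back to double greedy [5]. They apply it through the online framework of [14], using projections and a bound on the gradients. Aggarwal and Du [1] reached $2\sqrt3-3$ with a more elaborate comparison. They also removed the projections and the gradient bound, using online Frank–Wolfe [11] and a contraction of the objective, which yields a randomized algorithm. Chen et al. [7] characterized the optimal factor through a family of linear programs.

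Our iteration borrows several ideas. Counting failures by a squared distance is the perceptron argument [13]. Frank–Wolfe steps stand in for projections in [9, 11], and a different potential for online Frank–Wolfe appears in [16]. Rescaling the coordinates and moving into the interior are used in [1]. Bounding a nonnegative affine function on a small neighborhood of the optimum is an idea from [3].

## 2 Preliminaries and Notation

Inequalities between vectors, the maximum $x\vee y$, the product $x\odot y$ and quotients of vectors are taken coordinatewise. We write $\mathbf 0$ and $\mathbf 1$ for the constant vectors, $e_i$ for the unit vectors, and $\|\cdot\|$ for the Euclidean norm.

Throughout, $P\subseteq[0,1]^n$ is a *convex body* (compact and convex, with nonempty interior) of diameter $D$. It is *down-closed*: $\mathbf 0\le x\le y$ and $y\in P$ imply $x\in P$. It is also *solvable*: linear functions can be maximized over $P$ in polynomial time. A *meta-solvable* body allows this even after explicit linear constraints are added, so it is solvable in particular.

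The objective $F:[0,1]^n\to\mathbb R_{\ge0}$ is differentiable, and $o$ denotes a maximizer of $F$ over $P$. We call $F$ *$L$-smooth* if $\nabla F$ is $L$-Lipschitz; we use this only on $P$. Algorithms have oracle access to $F$ and $\nabla F$ on the cube and use exact real arithmetic.

As in [12], $F$ is *γ-weakly DR-submodular*, for $\gamma\in(0,1]$, if

$$F(x+ce_i)-F(x)\ \ge\ \gamma\big(F(y+ce_i)-F(y)\big)\tag{1}$$

whenever $x\le y$, $c>0$, and all four points lie in the cube. In terms of derivatives,

$$\nabla F(x)\ \ge\ \gamma\,\nabla F(y)\qquad\text{for all }x\le y.\tag{2}$$

When $\gamma=1$ we call $F$ *DR-submodular*. In that case (2) shows that $F$ is concave in each coordinate. For smaller $\gamma$ the condition has a different consequence.

**Lemma 2.1.** *Let $F$ be γ-weakly DR-submodular with $0<\gamma<1$. Then $\nabla F\ge\mathbf 0$, and for all $x,u\in[0,1]^n$,*

$$\langle\nabla F(x),u\rangle\ \ge\ \gamma\big(F(u)-F(x)\big).$$

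*Proof.* Taking $y=x$ in (2) gives $(1-\gamma)\nabla F(x)\ge\mathbf 0$. Hence $\nabla F\ge\mathbf 0$, and $F$ is monotone.

Put $d=(x\vee u)-x$, so that $\mathbf 0\le d\le u\le x+d$. The mean value theorem gives a point $\xi\ge x$ with $F(x+d)-F(x)=\langle\nabla F(\xi),d\rangle$. Therefore

$$\gamma\big(F(u)-F(x)\big)\le\gamma\langle\nabla F(\xi),d\rangle\le\langle\nabla F(x),d\rangle\le\langle\nabla F(x),u\rangle.\qquad\square$$

Excluding $x=y$ from the definition would not change this conclusion for a continuously differentiable $F$, since one can let $y$ decrease to $x$.

## 3 Supporting Results

We use two known results and prove both in the appendices. The first is the continuous greedy guarantee for monotone functions, which Lemma 2.1 makes available for every $\gamma<1$. Its proof is in Appendix A.

**Theorem 3.1.** *Let $F$ be nonnegative, $L$-smooth and γ-weakly DR-submodular with $0<\gamma<1$, and let $\delta\in(0,1)$. With $\lceil1/\delta\rceil$ gradient evaluations and linear optimizations over $P$, one can find $x\in P$ with*

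$$F(x)\ \ge\ (1-e^{-\gamma})F(o)-\tfrac12\delta LD^2.$$

The second is the comparison of Aggarwal and Lu [2, Lemma 4.1]. Appendix B proves it using differences of function values, a form that also appears in [1].

**Theorem 3.2.** *Let $F$ be nonnegative and DR-submodular, let $x\in(0,1]^n$, and put $y=x/(\mathbf 1+x)$. From $2n+1$ values of $F$ one can compute, in polynomial time, an affine function $\ell$ such that*

$$\ell(u)\ge F(u)\quad\text{for all }u\in[0,1]^n,\qquad\text{and}\qquad \ell(x)\le\tfrac94F(y).$$

As in [1, 2, 7], and unlike the algorithm of [12], this construction may evaluate $F$ at points of the cube outside $P$.

## 4 Main Algorithm and Results

Section 4.1 treats $\gamma=1$. Section 4.2 combines the two cases, and Section 4.3 compares the outcome with $\Phi_\gamma$.

### 4.1 Two-Point Frank–Wolfe Algorithm

Let $F$ be DR-submodular. We first rescale the coordinates. Compute $p_i=\max_{x\in P}x_i\in(0,1]$ for each $i$; down-closedness gives $p_ie_i\in P$. Replace $F$ by $u\mapsto F(p\odot u)$ and $P$ by $\{u:p\odot u\in P\}\subseteq[0,1]^n$. The new objective is nonnegative and DR-submodular, and the new body is down-closed and solvable. The map $u\mapsto p\odot u$ is a value-preserving bijection between the two feasible sets. We may therefore assume that

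$$e_1,\dots,e_n\in P,\qquad\text{and hence}\qquad[0,1/n]^n\subseteq P.\tag{3}$$

The algorithm keeps a feasible point $x$ and a target $z$, which may be infeasible. The point $x$ takes a Frank–Wolfe step toward $z$. At the same time, $z$ moves toward a point slightly uphill from $x$ on the affine bound $\ell$.

> **Algorithm 1: Two-Point Frank–Wolfe$(F,P,\varepsilon)$**
>
> 1. Set $\rho=\varepsilon/(2n)$, $\ \eta=\rho^2/(26n)$, $\ T=\lceil52n^2/\rho^4\rceil$, and $x=z=\rho\mathbf 1$.
> 2. Repeat $T$ times:
>    - Apply Theorem 3.2 at $x$ to obtain $y$ and $\ell$. Record $y$.
>    - Let $h=\rho\,\nabla\ell/\|\nabla\ell\|$, or $h=\mathbf 0$ if $\nabla\ell=\mathbf 0$.
>    - Let $v$ maximize $\langle z-x,\,\cdot\,\rangle$ over $P$.
>    - Replace the pair $(x,z)$ by $(1-\eta)(x,z)+\eta\,(v,\,x+h)$.
> 3. Return the recorded point with the largest value of $F$.

**Theorem 4.1.** *Let $F$ be nonnegative and DR-submodular, let $P$ satisfy (3), and let $\varepsilon\in(0,1)$. After $O(n^6/\varepsilon^4)$ iterations, Algorithm 1 returns a point of $P$ with value at least $\frac49(1-\varepsilon)F(o)$.*

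*Proof.* The updates are convex combinations with $0<\eta<1$. Thus $x$ stays in $P$ and keeps positive coordinates, while $z$ stays in $[-\rho,1+\rho]^n$. Each recorded $y$ satisfies $\mathbf 0\le y\le x$, so it is feasible.

Suppose that $\frac94F(y)<(1-\varepsilon)F(o)$ in every iteration. Define

$$c=(1-\varepsilon)o+\rho\mathbf 1,\qquad \Psi=\|z-c\|^2+\|z-x\|^2.$$

The point $c$ is a convex combination of $o$ and $\frac1{2n}\mathbf 1$, so $c\in P$ by (3). Initially $\Psi=\|(1-\varepsilon)o\|^2\le n$. Fix an iteration.

*The direction $h$ points toward $c$.* The vector $u=(\rho\mathbf 1-h)/\varepsilon$ lies in $[0,1/n]^n$, and $c-h=(1-\varepsilon)o+\varepsilon u$. Since $\ell$ is affine and $\ell\ge F\ge0$ on the cube,

$$\ell(c-h)=(1-\varepsilon)\ell(o)+\varepsilon\ell(u)\ \ge\ (1-\varepsilon)F(o)\ >\ \tfrac94F(y)\ \ge\ \ell(x).$$

Hence $\nabla\ell\ne\mathbf 0$, $\|h\|=\rho$, and $\langle h,c-h-x\rangle>0$. That is,

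$$\langle h,x-c\rangle<-\rho^2.\tag{4}$$

*The potential drops.* Write $w=z-x$. The update adds $\eta(h-w)$ to $z$ and $\eta(h-w+x-v)$ to $w$. The coordinates of $h-w=x+h-z$ have absolute value at most $1+2\rho\le2$, so those of $h-w+x-v$ have absolute value at most $3$. Expanding the two squares, the change in $\Psi$ is at most $2\eta S+13n\eta^2$, where

$$\begin{aligned}
S&=\langle w+x-c,\ h-w\rangle+\langle w,\ h-w+x-v\rangle\\
&=\langle h,x-c\rangle+\langle w,c-v\rangle+2\langle w,h-w\rangle.
\end{aligned}$$

The first term in the last line is less than $-\rho^2$ by (4). The second is at most $0$, because $c\in P$ and $v$ maximizes $\langle w,\cdot\rangle$ over $P$. The third equals $\frac12\|h\|^2-2\|w-\frac12h\|^2$, which is at most $\rho^2/2$.

Thus $S<-\rho^2/2$, and each iteration lowers $\Psi$ by more than

$$\eta\rho^2-13n\eta^2=\frac{\rho^4}{52n}.$$

After $T$ iterations $\Psi$ would be negative, a contradiction. $\square$

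### 4.2 Main Algorithm

> **Algorithm 2: Main Algorithm$(F,P,\gamma,\delta)$**
>
> 1. If $\gamma<1$, return the point given by Theorem 3.1.
> 2. If $\gamma=1$, rescale so that (3) holds, run Algorithm 1 with $\varepsilon=1/100$, and return its output in the original coordinates.

Since $\frac49\cdot\frac{99}{100}=0.44$, Theorems 3.1 and 4.1 show that the output $x\in P$ satisfies

$$F(x)\ \ge\ \lambda_\gamma F(o)-\tfrac12\delta LD^2,\qquad\text{where}\quad
\lambda_\gamma=\begin{cases}1-e^{-\gamma},&\gamma<1,\\ 0.44,&\gamma=1.\end{cases}\tag{5}$$

### 4.3 The Main Result

We recall the definition of $\Phi_\gamma$ from [12, Sections 4.1 and 4.3]. Put

$$A_\gamma(t)=-\frac{e^{\gamma t-\gamma}}{1-\gamma}+\frac{e^{-\gamma^2}}{\gamma(1-\gamma)}\Big(e^{\gamma^2t}-(1-\gamma)\Big),\qquad
B_\gamma(t)=\frac{e^{-\gamma}-e^{\gamma t-\gamma}}{\gamma},$$

$$D_\gamma(r)=\frac{2\gamma^{3/2}r+\frac{\gamma}{1+\gamma^2}r^2}{r^2+2\gamma^{3/2}r+1},$$

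with limits taken at $\gamma=1$. Then $\Phi_\gamma$ is the maximum of $(1-\alpha)A_\gamma(t)$ over $\alpha\in[0,1]$, $r\ge0$ and $t\in(0,1)$, subject to

$$(1-\alpha)B_\gamma(t)+\alpha D_\gamma(r)\ \ge\ 0\tag{6}$$

and to one further constraint. We discard that further constraint, as well as a term $-O(\varepsilon)$ that [12] includes in $A_\gamma$. Both changes can only increase the maximum.

**Lemma 4.2.** *For every $\gamma\in(0,1]$, we have $\Phi_\gamma\le\lambda_\gamma$.*

*Proof.* Write $\lambda=\lambda_\gamma$, $s=1-t$, and $\beta=-B_\gamma(t)=(e^{-\gamma s}-e^{-\gamma})/\gamma\ge0$. Since $D_\gamma(r)\le1$, constraint (6) gives $(1-\alpha)\beta\le\alpha$, that is, $(1-\alpha)(1+\beta)\le1$. It therefore suffices to show that

$$A_\gamma(t)\le\lambda(1+\beta).$$

Using $\frac1{\gamma(1-\gamma)}=\frac1{1-\gamma}+\frac1\gamma$, we can write

$$A_\gamma(t)=\frac{e^{-\gamma^2s}-e^{-\gamma s}}{1-\gamma}+e^{-\gamma^2}\,\frac{e^{\gamma^2t}-1}{\gamma}.\tag{7}$$

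**Case 1: $\gamma<1$.** Convexity of the exponential gives $e^{\gamma\xi}-1\le\gamma(e^\xi-1)$ for every real $\xi$. Taking $\xi=-\gamma s$ bounds the first term of (7) by $1-e^{-\gamma s}=\lambda-\gamma\beta$. Taking $\xi=\gamma t$ bounds the second term by

$$e^{-\gamma^2}(e^{\gamma t}-1)=e^{\gamma(1-\gamma)}\gamma\beta\le e^{1/4}\gamma\beta\le\tfrac32\gamma\beta.$$

Hence $A_\gamma(t)\le\lambda+\frac\gamma2\beta$. This is at most $\lambda(1+\beta)$, because $\lambda\ge\gamma-\gamma^2/2\ge\gamma/2$.

**Case 2: $\gamma=1$.** The limit of (7) is $A_1(t)=(1+s)e^{-s}-e^{-1}$, and $\beta=e^{-s}-e^{-1}$. Since $1+s-\lambda\le e^{s-\lambda}$,

$$A_1(t)-\lambda\beta=(1+s-\lambda)e^{-s}-\frac{1-\lambda}{e}\ \le\ e^{-0.44}-\frac{0.56}{e}\ <\ 0.645-0.205=\lambda.\qquad\square$$

**Theorem 4.3** (the main theorem of [12])**.** *Let $\gamma\in(0,1]$ and $\delta\in(0,1)$. Suppose that $F:[0,1]^n\to\mathbb R_{\ge0}$ is $L$-smooth and γ-weakly DR-submodular, and that $P\subseteq[0,1]^n$ is a down-closed convex body of diameter $D$ that is meta-solvable, or merely solvable. Then a deterministic algorithm running in time $\mathrm{Poly}(n,\delta^{-1})$ finds $x\in P$ with*

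$$F(x)\ \ge\ \Phi_\gamma\cdot\max_{y\in P}F(y)-\tfrac12\,\delta LD^2.$$

*Proof.* Run Algorithm 2. It performs $\lceil1/\delta\rceil$ iterations if $\gamma<1$ and $O(n^6)$ iterations if $\gamma=1$, each in polynomial time. The inequality follows from (5), Lemma 4.2 and $F(o)\ge0$. $\square$

## 5 Conclusion

The guarantee $\Phi_\gamma$ follows from continuous greedy when $\gamma<1$, and from one affine bound and one potential when $\gamma=1$. The jump at $\gamma=1$ in Table 1 reflects the function class: by Lemma 2.1, non-monotone objectives occur only at that endpoint. A theory of non-monotone objectives with $\gamma<1$ would need a different definition, such as one that treats negative marginals separately.

## Appendix A: Continuous Greedy and Proof of Theorem 3.1

Let $m=\lceil1/\delta\rceil$ and $x(0)=\mathbf 0$. For $0\le k<m$, let $v(k)$ maximize $\langle\nabla F(x(k)),\cdot\rangle$ over $P$, and set $x(k+1)=x(k)+v(k)/m$. Since $P$ is convex and contains $\mathbf 0$, every $x(k)$ lies in $P$ and $\|v(k)\|\le D$.

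Smoothness, the choice of $v(k)$, and Lemma 2.1 with $u=o$ give

$$F(x(k+1))-F(x(k))\ \ge\ \frac1m\langle\nabla F(x(k)),v(k)\rangle-\frac{LD^2}{2m^2}\ \ge\ \frac\gamma m\big(F(o)-F(x(k))\big)-\frac{LD^2}{2m^2}.$$

So the gap $\Delta_k=F(o)-F(x(k))$ satisfies $\Delta_{k+1}\le(1-\gamma/m)\Delta_k+LD^2/(2m^2)$. As $\Delta_0\le F(o)$,

$$\Delta_m\ \le\ \Big(1-\frac\gamma m\Big)^mF(o)+\frac{LD^2}{2m}\ \le\ e^{-\gamma}F(o)+\tfrac12\delta LD^2.$$

Return $x(m)$. $\square$

## Appendix B: Two Coordinate Chains and Proof of Theorem 3.2

Put $\mu_i=x_i(1-x_i)$ and $\mu_0=0$. Relabel the coordinates so that $\mu_0\le\mu_1\le\dots\le\mu_n\le\frac14$. For $u\in[0,1]^n$, let

$$u^{(i)}=(y_1,\dots,y_i,u_{i+1},\dots,u_n),$$

so that $u^{(0)}=u$ and $u^{(n)}=y$. The increments along the chains that start at $\mathbf 0$ and at $\mathbf 1$ are

$$a_i=F(\mathbf 0^{(i)})-F(\mathbf 0^{(i-1)}),\qquad b_i=F(\mathbf 1^{(i)})-F(\mathbf 1^{(i-1)}).$$

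They involve $2n+1$ values of $F$. Define

$$\ell(u)=F(y)+\sum_{i=1}^n\Big(\frac{u_i}{x_i}\,a_i+(1-u_i)\,x_i\,b_i\Big).$$

*The bound $\ell\ge F$.* Fix $u$ and $i$. The function $\phi(s)=F(y_1,\dots,y_{i-1},s,u_{i+1},\dots,u_n)$ is concave, so with $\sigma=\phi'(y_i)$ we have

$$\phi(s)-\phi(y_i)\le\sigma(s-y_i)\qquad(0\le s\le1).\tag{8}$$

Apply (8) at $s=0$ and at $s=1$, followed in each case by (1) with $\gamma=1$:

$$\sigma y_i\le\phi(y_i)-\phi(0)\le a_i,\qquad \sigma(1-y_i)\ge\phi(1)-\phi(y_i)\ge-b_i.$$

Now apply (8) at $s=u_i$. Since $u_i-y_i=u_i(1-y_i)-(1-u_i)y_i$ and $y_i=x_i(1-y_i)$,

$$\begin{aligned}
F(u^{(i-1)})-F(u^{(i)})\ \le\ \sigma(u_i-y_i)
&=\frac{u_i}{x_i}\,\sigma y_i-(1-u_i)x_i\,\sigma(1-y_i)\\
&\le\frac{u_i}{x_i}\,a_i+(1-u_i)x_i\,b_i.
\end{aligned}$$

Summing over $i$ gives $F(u)\le\ell(u)$.

*The value at $x$.* We have $\ell(x)=F(y)+\sum_ia_i+\sum_i\mu_ib_i$. The first sum is $F(y)-F(\mathbf 0)\le F(y)$. For the second, each tail $\sum_{i\ge k}b_i=F(y)-F(\mathbf 1^{(k-1)})$ is at most $F(y)$, so

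$$\sum_{i=1}^n\mu_ib_i=\sum_{k=1}^n(\mu_k-\mu_{k-1})\sum_{i\ge k}b_i\ \le\ \mu_nF(y)\ \le\ \tfrac14F(y).$$

Hence $\ell(x)\le\frac94F(y)$. $\square$
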